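# EXACT ASYMPTOTICS OF THE LARGEST IMPROVEMENT AT THE ORIGIN ON STEIN'S TWO-PARAMETER ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that $Y\sim N_p(\mu,I)$, $p\ge3$, and put $S=\|Y\|^2$. Akai [1] found corrections which improve on $(1-b/(a+S))Y$ under quadratic loss, but for $b>p-4$ they require $a$ to be bounded. The limit of all possible corrections for large $a$ is determined here. For fixed $p$ and $b\ge p-2$, the largest reduction of the risk at $\mu=0$ by any dominating estimator is asymptotic to $C_{p,b}\,a^{p+2b-3}e^{-4a}$ as $a\to\infty$, with an explicit constant $C_{p,b}$. Estimators attaining this reduction asymptotically are constructed. For $0<b<p-2$ the largest reduction is at least $p-2+o(1)$.

## 1. Introduction

Suppose that $Y\sim N_p(\mu,I)$ is observed, where $p\ge3$. An estimator $\delta$ of $\mu$ has risk $R(\delta,\mu)=E_\mu\|\delta(Y)-\mu\|^2$. Stein [13] proved the inadmissibility of $Y$ by means of

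$$\delta^{a,b}(Y)=\Big(1-\frac b{a+S}\Big)Y,\qquad S=\|Y\|^2,\quad a>0,\ b>0,\tag{1.1}$$

taking $a$ large. James and Stein [8] took $a=0$ and $b=p-2$. By Baranchik [2], (1.1) is minimax for $b\le2(p-2)$. For $p>6$, Akai [1] gave conditions under which

$$\Big(1-\frac b{a+S}+\frac c{S^2}\Big)Y\qquad\text{and}\qquad\Big(1-\frac b{a+S}+\frac{h(S)}{(d_1+S)^2}\Big)Y\tag{1.2}$$

dominate (1.1). His conditions allow every $a$ if $b<p-4$. If $b>p-4$, they require $a<(b-p+4)(p-6)/(p-4)$.

By Brown [5], (1.1) is inadmissible for every $a$, since it is not generalized Bayes. The usual ways of improving it fail, however, when $a\ge b\ge p-2$. Taking the positive part changes nothing, and the unbiased estimate of its risk cannot be lowered pointwise (Brown [6]; see Maruyama [9, Theorem 2.1]). Maruyama and Takemura [10] have recently compared (1.1) with the James–Stein estimator. We know of no earlier determination of the size of the possible improvement on (1.1).

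In this paper that size is found for large $a$. Put

$$\Delta(\delta,\mu)=R(\delta^{a,b},\mu)-R(\delta,\mu),\qquad \Delta^*(a,b)=\sup\{\Delta(\delta,0):\ \Delta(\delta,\mu)\ge0\text{ for all }\mu\},$$

where no form is imposed on $\delta$. For fixed $p\ge3$ and $b\ge p-2$, we prove that

$$\Delta^*(a,b)\sim C_{p,b}\,a^{p+2b-3}e^{-4a}\qquad(a\to\infty),\tag{1.3}$$

$$C_{p,b}=\frac{(4/\pi)^{3b-4}}{\Gamma(b/2)^4\,\Gamma(p/2)\,\Gamma(p/2+1)}\Big(\frac{\Gamma(1/4)^2}{4\pi}\Big)^{2p-2}.$$

Uniformity in $p$ and $b$ is not claimed.

In Section 2, two extremal problems which produce $C_{p,b}$ are treated, together with some Bessel integrals.

In Section 3, dominating estimators attaining (1.3) are constructed. The correction changes sign, as does that of Shao and Strawderman [12] for the positive-part estimator.

In Section 4, it is shown that no estimator does better, and a bound at every $\mu$ is given. The proof compares Bayes risks in the manner of Blyth [4] and Brown [5]. The prior starts from a truncated Fourier deconvolution, a device known from the approximation of analytic densities by normal mixtures (see Scricciolo [11]).

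In Section 5, the cases $b\ge p-2$ and $b<p-2$ are compared.

We work with $X=Y/\sqrt a\sim N_p(\theta,I/a)$, where $\theta=\mu/\sqrt a$, and write

$$r=\|x\|,\qquad m(x)=(1+r^2)^{-b/2},\qquad k=\frac{p-1}2,\qquad \omega=\frac{2\pi^{p/2}}{\Gamma(p/2)}.$$

Radial functions are also regarded as functions of $r$. Note that

$$m(y)\le(1+\|x-y\|)^b\,m(x).\tag{1.4}$$

Let $\hat f(\xi)=\int f(x)e^{-i\xi'x}dx$, and let $\mathcal S$ be the Schwartz space. Let $H$ denote convolution with the $N_p(0,I/a)$ density, so that $H$ multiplies $\hat f$ by $e^{-\|\xi\|^2/2a}$. Three known facts will be used. The first is Stein's identity [14], applied with $\delta^{a,b}=Y+a^{-1/2}\nabla\log m(X)$.

**Lemma 1.1.** Let $\delta=\delta^{a,b}+a^{-1/2}g(X)$, where $g$ is bounded and Lipschitz. Then

$$a\Delta(\delta,\mu)=H(2Ag-\|g\|^2)(\theta),\qquad Ag\equiv-m^{-1}\operatorname{div}(mg).$$

**Lemma 1.2.** (Ben Ghanem and Frappier [3]; see Cohn [7, Theorem 3.1]) Let $\kappa=\{4^p\pi^{p/2}\Gamma(p/2+1)\}^{-1}$. For $U>0$ there is a nonnegative measure $Q_U$ on $\mathbb R^p$, with mass $1/(\kappa U^p)$ at the origin, such that $\int f\,dQ_U=\int f\,dx$ whenever $f\in\mathcal S$ and $\hat f$ is supported in $\|\xi\|\le U$.

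The cited formula is for radial $f$. The general case follows by averaging over rotations.

**Lemma 1.3.** Let $P(r)=1/\cosh(\pi r/2)$, a probability density on $(0,\infty)$, and let $G(f)=\exp\int_0^\infty P\log f\,dr$. Then $G(P)=1/2$ and

$$G(y^2+r^2)=\Big\{\frac{2\Gamma((y+3)/4)}{\Gamma((y+1)/4)}\Big\}^4,\qquad y\ge0.$$

In particular $G(1+r^2)=16/\pi^2$, $G(r)=8\pi^2/\Gamma(1/4)^4$ and $G(r^2)G(4+r^2)=1$.

*Proof.* The substitution $P=\cos t$ gives $\log G(P)=(2/\pi)\int_0^{\pi/2}\log\cos t\,dt=-\log2$. Since $\int_0^\infty P\cos(rt)\,dr=1/\cosh t$, both sides of the second formula have logarithmic derivative $2\int_0^\infty e^{-yt}dt/\cosh t$. Both are asymptotic to $y^2$ as $y\to\infty$. ∎

## 2. Two extremal problems and Bessel integrals

For a function $v$ on the line, put $\tilde v(z)=\int v(\tau)e^{i\tau z}d\tau$. Define

$$L=\tfrac14(4/\pi)^{3b-4}G(r)^{1-p}.$$

Lemma 1.3 gives

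$$G(P^3m^{-3}r^{-2k})=\frac{128L}{\pi^4},\qquad G\big(Pm^3r^{2k}(1+r^2)^2\big)=\frac1{8L}.\tag{2.1}$$

The next lemma is a form of Szegő's construction of outer functions.

**Lemma 2.1.** Let $q_+,q_-$ be positive, even and continuous, with $|\log q_\pm(r)|\le C\log(2+|r|)$. If $0<y<G(q_+q_-)^{1/2}$, there is a real $v\in C_c^\infty(\mathbb R)$ with $\tilde v(0)=y$ and $|\tilde v(r\pm i)|\le q_\pm(r)$ for all real $r$.

*Proof.* Let $h$ be the Poisson integral in the strip $|\operatorname{Im}z|<1$ with boundary values $\log q_\pm$ on $\operatorname{Im}z=\pm1$. It is continuous on the closed strip and is $O(\log(2+|z|))$. Harmonic measure at $0$ has density $P/4$ on each boundary line. Hence the analytic function $V$ with $|V|=e^h$ and $V(0)>0$ satisfies $V(0)=G(q_+q_-)^{1/2}>y$. By symmetry $V(-\bar z)=\overline{V(z)}$.

Choose $s>0$ and $\lambda$ with $ye^s/V(0)<\lambda<1$, and put $V_1(z)=ye^{-sz^2}V(tz)/V(0)$. If $t<1$ is close to $1$, then $|V_1(r\pm i)|\le\lambda q_\pm(r)$. For large $|r|$ this follows, uniformly in $t$, from the Gaussian factor. For bounded $r$ it follows from continuity.

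The function $V_1$ is analytic with Gaussian decay in $|\operatorname{Im}z|<1/t$. Therefore $V_1=\tilde v_1$, where $v_1$ is real and $e^{\pm\tau}v_1\in\mathcal S$. The transforms of smooth truncations of $v_1$ converge to $V_1$ at $0$, and in $\mathcal S$ on both boundary lines. Since $q_\pm$ are bounded below by a power of $2+|r|$, a sufficiently wide truncation, normalized at $0$, has the required properties. ∎

**Lemma 2.2.** Let $L'<L<L''$.

(i) There is a real $v\in C_c^\infty(\mathbb R)$ such that

$$B(v)\equiv\pi\tilde v(0)-\frac12\int_0^\infty|\tilde v(r-i)|^2m\,dr-2\int_0^\infty|\tilde v(r+i)|\,r^km\,dr>L'.$$

(ii) There is a real $v\in C_c^\infty(\mathbb R)$ such that $\tilde v(0)=1$, $\tilde v$ has a zero of order at least $p$ at $-i$, and

$$\sup_{r>0}\frac{|\tilde v(r-i)|}{r^km\,(1+r^2)^{1/2}}<2,\qquad\frac12\int_0^\infty\frac{|\tilde v(r+i)|^2}{(1+r^2)\,m}\,dr<L''.$$

*Proof.* Put $P_s=P+s/(1+r^2)$ for small $s>0$.

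(i) Take $q_-=(2LP_s/m)^{1/2}$ and $q_+=LP_s(|r|+s)^{-k}/m$. By (2.1), $G(q_+q_-)^{1/2}\to4L/\pi$ as $s\to0$. Lemma 2.1 gives $v$ with $B(v)\ge\pi y-3L\int_0^\infty P_s\,dr$, and this can be made arbitrarily close to $L$.

(ii) Fix $L_1\in(L,L'')$ and take

$$q_-=2(1-s)m\,(1+r^2)^{1/2}(|r|+s)^{k-p},\qquad q_+=\{2L_1P_sm\,(1+r^2)\}^{1/2}(4+r^2)^{-p/2}.$$

By (2.1) and $G(r^2)G(4+r^2)=1$, we have $G(q_+q_-)^2\to L_1/L>1$. Let $v_1$ be given by Lemma 2.1 with $y=1$, and put $v=(1+d/d\tau)^pv_1$. Then $\tilde v(z)=(1-iz)^p\tilde v_1(z)$. The supremum is at most $2(1-s)$, and the second expression is at most $L_1\int_0^\infty P_s\,dr<L''$ for small $s$. ∎

From now on limits are taken as $a\to\infty$. Constants $C$ and $c_0>0$ do not depend on $a$ unless this is stated, and $N$ is an arbitrary fixed integer. Put

$$T=2a-\log\frac{a^{b/2-1}}{\Gamma(b/2)},\qquad\varepsilon=e^{-T^2/2a},\qquad\eta=T\varepsilon.$$

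Then $\varepsilon\sim a^{b-2}e^{-2a}/\Gamma(b/2)^2$, and so

$$a^{-1}\omega L\kappa\,T^p\eta^2\sim C_{p,b}\,a^{p+2b-3}e^{-4a}.\tag{2.2}$$

The function $j_\rho(x)=(\pi\rho/2)^{1/2}r^{1-p/2}J_{p/2-1}(\rho r)$ is a multiple of the mean of $e^{i\xi'x}$ over $\|\xi\|=\rho$. Hence $\nabla^2j_\rho=-\rho^2j_\rho$ and $Hj_\rho=e^{-\rho^2/2a}j_\rho$. By Watson [15, §13.45],

$$m=\int_0^\infty M(\rho)j_\rho\,d\rho,\qquad M(\rho)=\frac{2^{1-b/2}}{\Gamma(b/2)}\Big(\frac2\pi\Big)^{1/2}\rho^{(b-1)/2}K_{(p-b)/2}(\rho).$$

Thus $\hat m$, a multiple of $\rho^{-k}M(\rho)$ with $\rho=\|\xi\|$, is positive, integrable and smooth away from $0$. As $\rho\to\infty$, we have $M(\rho)\sim(\rho/2)^{b/2-1}e^{-\rho}/\Gamma(b/2)$ and $M^{(l)}\sim(-1)^lM$. In particular

$$M(T+\tau)/\varepsilon\to e^{-\tau}\tag{2.3}$$

locally uniformly, with all derivatives.

For real $c\in\mathcal S(\mathbb R)$ vanishing where $T+\tau<a$, put $W[c]=\int c(\tau)j_{T+\tau}\,d\tau$. This is a radial Schwartz function, and Parseval's formula reads

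$$\int W[c]\,m\,dx=\frac{\pi\omega}2\int c(\tau)M(T+\tau)\,d\tau.\tag{2.4}$$

Write $\bar r=r+1/a$ and $\varphi=Tr-k\pi/2$.

**Lemma 2.3.** Let $c_a$ be functions of this kind with $c_a\to c$ in $\mathcal S$, and let $W=W[c_a]$.

(i) $|W|+|W'|/T\le C\bar r^{-k}(1+r)^{-N}$.

(ii) Locally uniformly in $r>0$,

$$r^kW=\operatorname{Re}\{\tilde c(r)e^{i\varphi}\}+o(1),\qquad r^kW'/T=\operatorname{Re}\{i\tilde c(r)e^{i\varphi}\}+o(1).$$

(iii) $T^{-2}\int\|\nabla W\|^2m^{\pm1}dx\to(\omega/2)\int_0^\infty|\tilde c|^2m^{\pm1}dr$.

(iv) If $\int c_a\tau^ld\tau=0$ for $0\le l<p$, then $|W|\le C\bar r^{\,p-k}$.

*Proof.* We have $j_\rho=\rho^k\Lambda(\rho r)$ with $\Lambda$ smooth. By Hankel's expansion [15, §7.2], $\Lambda(z)=\operatorname{Re}\{\sigma(z)e^{i(z-k\pi/2)}\}$ for $z\ge1$, where $\sigma(z)\sim z^{-k}$ and $\sigma^{(l)}(z)=O(z^{-k-l})$. The derivative $\Lambda'$ has the same form with $i\sigma+\sigma'$ in place of $\sigma$. Also $|\Lambda^{(l)}(z)|\le C(1+z)^{-k}$ for each $l$.

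For $\rho=T+\tau\ge a$ we have $\rho^k(1+\rho r)^{-k}\le(\rho/a)^k\bar r^{-k}$ and $\rho/a\le3+|\tau|$. This gives (i) for $r\le1$. For $r\ge1$, integrate by parts $N$ times against $e^{i\tau r}$, noting that the $\rho$-derivatives of $\rho^k\sigma(\rho r)$ are $O(r^{-k})$.

Part (ii) follows by dominated convergence. Part (iii) follows from (i), (ii) and the Riemann–Lebesgue lemma. Finally, Leibniz's rule gives $|\partial_\rho^pj_\rho|\le C(r+1/\rho)^{p-k}\le C\bar r^{\,p-k}$ for $\rho\ge a$. Taylor's formula at $\rho=T$ then gives (iv). ∎

## 3. Estimators dominating $\delta^{a,b}(Y)$

The following theorem gives one half of (1.3).

**Theorem 3.1.** Fix $p\ge3$, $b\ge p-2$ and $C'<C_{p,b}$. For all sufficiently large $a$ there is an orthogonally equivariant estimator $\delta$ such that $\Delta(\delta,\mu)>0$ for every $\mu$ and

$$\Delta(\delta,0)\ge C'a^{p+2b-3}e^{-4a}.$$

*Proof.* Fix $0<L'<L$ and $0<\kappa'<\kappa$, and take $v$ from Lemma 2.2 (i). We construct $g=g_1+g_2$ for use in Lemma 1.1.

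(a) *The oscillating part.* Put

$$\Phi=-\varepsilon W[e^\tau v],\qquad f=-\nabla^2\Phi=-\varepsilon W[(T+\tau)^2e^\tau v],\qquad g_1=\nabla\Phi-\Phi\nabla\log m.$$

Then $Ag_1=f+\Phi\nabla^2m/m$. From (2.3), (2.4) and Lemma 2.3,

$$\eta^{-2}\!\int fm\,dx\to-\frac{\pi\omega}2\tilde v(0),\qquad\eta^{-2}\!\int\|g_1\|^2m\,dx\to\frac\omega2\int_0^\infty|\tilde v(r-i)|^2m\,dr.\tag{3.1}$$

Moreover $Hf=-\eta^2W[c_a]$, where $c_a\to e^{-\tau}v$ in $\mathcal S$.

Put $\ell=2|\tilde v(r+i)|\bar r^{-k}$ and $w=\bar r^{\,1/2-p}$. We show that, for each fixed $s>0$ and all large $a$,

$$2|Hf|\le\eta^2H(\ell+sw)\quad\text{on }\mathbb R^p.\tag{3.2}$$

Since $w$ is decreasing, $Hw\ge c_0(\bar r+a^{-1/2})^{1/2-p}$. For $r\le1$ we have $\bar r+a^{-1/2}\le C\bar r^{1/2}$. Hence, with a smaller $c_0$, $Hw\ge c_0\bar r^{-k-1/4}$ for $r\le1$ and $Hw\ge c_0r^{1/2-p}$ for $r\ge1$. By Lemma 2.3 (i), $2|Hf|\le s\eta^2Hw$ outside a fixed compact subinterval of $0<r<\infty$. On that interval Lemma 2.3 (ii) gives $2|Hf|/\eta^2\le\ell+o(1)\le H\ell+o(1)$, while $Hw$ is bounded away from zero. This proves (3.2).

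(b) *The peak at the origin.* There is a radial $Z\in\mathcal S$ with $Z\ge0$, $\int Z=1$ and $Z(0)>\kappa'$, such that $\hat Z$ is supported in $\|\xi\|\le\alpha$ for some $\alpha<1$. Indeed, approximate the indicator of the ball of radius $1/2$ by a smooth radial function supported in its interior, and normalize the square of its inverse transform. The value at $0$ approaches $(2\pi)^{-p}$ times the volume of that ball, which is $\kappa$.

Define $Z_a$ by $\hat Z_a(\xi)=\hat Z(\xi/T)e^{\|\xi\|^2/2a}$. Then

$$HZ_a(\theta)=T^pZ(T\theta),\qquad|Z_a|\le a^C\varepsilon^{-\alpha^2}(1+r)^{-p},\qquad\int Z_am\,dx\to1.\tag{3.3}$$

The bound follows from Fourier inversion and integration by parts. The limit follows from dominated convergence in $(2\pi)^{-p}\int\hat Z_a\hat m\,d\xi$, because $\|\xi\|^2/2a\le(\alpha+o(1))\|\xi\|$ on the support of $\hat Z_a$.

(c) *The remaining part.* Put

$$F=(1+s)\|g_1\|^2+\eta^2(\ell+2sw+\lambda_aZ_a),$$

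where $\lambda_a$ is determined by $\int(F+2f)m\,dx=0$. The integral $\int wm\,dx$ is bounded, since $b\ge1$. By (3.1) and (3.3), $\lambda_a$ converges to $\omega B(v)-O(s)$. Fix $s$ so small that this limit exceeds $\omega L'$.

Let $u=F/2-\Phi\nabla^2m/m$. Integration by parts gives $\int um\,dx=\frac12\int(F+2f)m\,dx=0$. Therefore

$$g_2(x)\equiv-\frac x{r^pm(r)}\int_0^ru(t)m(t)t^{p-1}dt=\frac x{r^pm(r)}\int_r^\infty u(t)m(t)t^{p-1}dt,\tag{3.4}$$

and $Ag_2=u$.

Since $a^C\varepsilon^{2-\alpha^2}=o(\varepsilon)$, Lemma 2.3 (i) and (3.3) show that $|u|\le C\varepsilon\bar r^{-k}$ for $r\le1$ and $|u|\le C\varepsilon r^{1/2-p}$ for $r\ge1$. The first form in (3.4) gives $\|g_2\|\le C\varepsilon\bar r^{-k}$ for $r\le1$. The second gives $\|g_2\|\le C\varepsilon r^{3/2-p}$ for $r\ge1$. As $p\ge3$,

$$\|g_2\|^2\le C\varepsilon^2w=CT^{-2}\eta^2w.\tag{3.5}$$

For each $a$ the function $u$ is bounded and continuous, and (3.4) shows that $g=g_1+g_2$ is bounded and Lipschitz.

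Now $2Ag=2f+F$ and $\|g\|^2\le(1+s)\|g_1\|^2+(1+1/s)\|g_2\|^2$. By (3.5), for large $a$,

$$2Ag-\|g\|^2>2f+\eta^2(\ell+sw+\lambda_aZ_a).$$

Lemma 1.1, (3.2) and (3.3) yield

$$a\Delta(\delta,\mu)>\lambda_a\eta^2T^pZ(T\theta)\ge0.$$

At the origin the middle term exceeds $\omega L'\kappa'T^p\eta^2$. The theorem follows from (2.2) on taking $L'$ and $\kappa'$ close to $L$ and $\kappa$. ∎

## 4. A lower bound for the risk of dominating estimators

The other half of (1.3) is contained in the next theorem.

**Theorem 4.1.** Fix $p\ge3$, $b\ge p-2$ and $C''>C_{p,b}$. There are constants $a_0$ and $C$ such that, if $a\ge a_0$ and $R(\delta,\mu)\le R(\delta^{a,b},\mu)$ for all $\mu$, then

(i) $R(\delta,0)\ge R(\delta^{a,b},0)-C''a^{p+2b-3}e^{-4a}$;

(ii) $R(\delta,\mu)\ge R(\delta^{a,b},\mu)-Ca^{p+2b-3}e^{-4a}(1+\|\mu\|^2/a)^{b/2}$ for all $\mu$.

The condition $b\ge p-2$ enters through the following lemma, in which constants may depend on $a$.

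**Lemma 4.1.** Let $b\ge p-2$. Let $\Pi$ be a nonnegative measure such that $\Pi\{\theta:\|\theta-x\|\le1\}\le Cm(x)$ and $H\Pi\ge m/2$. If $\Delta(\delta,\cdot)\ge0$, then

$$a\int\Delta(\delta,\sqrt a\,\theta)\,\Pi(d\theta)\le\int\Big\|\nabla\log\frac{H\Pi}m\Big\|^2H\Pi\,dx.\tag{4.1}$$

*Proof.* Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$ and $h_s(\theta)=\exp(1-\langle\theta\rangle^s)$ for $0<s<1$. The measure $h_s\Pi$ is finite, and $h_s\uparrow1$ as $s\downarrow0$. Let $\bar\theta_s(x)$ and $\bar\theta(x)=x+a^{-1}\nabla\log H\Pi$ be the posterior means under $h_s\Pi$ and $\Pi$. Since $\bar\theta_s$ minimizes the Bayes risk,

$$a\int\Delta(\delta,\sqrt a\,\theta)\,h_s\,d\Pi\le\int\Big\|\nabla\log\frac{H\Pi}m+a(\bar\theta_s-\bar\theta)\Big\|^2H(h_s\Pi)\,dx.$$

As $H(h_s\Pi)\le H\Pi$, Minkowski's inequality and monotone convergence reduce (4.1) to

$$\int\|\bar\theta_s-\bar\theta\|^2H(h_s\Pi)\,dx\to0\qquad(s\downarrow0).\tag{4.2}$$

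Let $E^x$ be the posterior expectation under $\Pi$, and let $t=\|\theta-x\|$. The assumptions and (1.4) give $E^xe^{3t}\le C$ and $H\Pi\le Cm$. On the segment from $x$ to $\theta$,

$$\|\nabla\log h_s\|\le\min\{1,\ s\langle x\rangle^{s-1}(1+t)\}.$$

Hence $E^xh_s(\theta)/h_s(x)$ lies between two positive constants, and $|h_s(\theta)/h_s(x)-1|\le s\langle x\rangle^{s-1}t(1+t)e^t$. It follows that $H(h_s\Pi)\le Cmh_s$ and

$$\|\bar\theta_s-\bar\theta\|=\frac{\|E^x[(\theta-\bar\theta)(h_s(\theta)-h_s(x))]\|}{E^xh_s(\theta)}\le Cs\langle x\rangle^{s-1}.$$

Since $b\ge p-2$, the integral in (4.2) is at most

$$Cs^2\int\langle x\rangle^{2s-p}h_s\,dx\le Cs^2\int_1^\infty y^{2s-1}e^{-y^s}dy\le Cs.\qquad∎$$

*Proof of Theorem 4.1.* Fix $L''>L$ and take $v$ from Lemma 2.2 (ii). We construct a prior $\Pi$ with a large atom, for which $H\Pi$ is very close to $m$.

(a) *A signed prior.* Let $\chi(\tau)=\int_\tau^\infty v$, which equals $1$ far to the left and $0$ far to the right. Let $\chi_0(\rho)$ be a fixed smooth function of $\rho-a$, equal to $1$ for $\rho\le a$ and to $0$ for $\rho\ge a+1$. Put $M_a(\rho)=M(\rho)e^{\rho^2/2a}$ and $\Pi_0=\int_0^\infty\chi_0M_aj_\rho\,d\rho$. We first show that

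$$\Pi_0=m\{1+o(1)\}\quad\text{uniformly on }\mathbb R^p.\tag{4.3}$$

The transform of $\Pi_0-m$ is $\beta_a\hat m$, where $\beta_a=\chi_0e^{\rho^2/2a}-1$ and $\rho=\|\xi\|$. The function $\beta_a$ and its derivatives tend to $0$ locally uniformly and are $O(e^{2\rho/3})$. Split $\beta_a\hat m$ by a fixed compactly supported smooth cutoff equal to $1$ near $\xi=0$. The inner part is the transform of the convolution of $m$ with a kernel tending to $0$ in $\mathcal S$. This convolution is $o(m)$ by (1.4). The outer part tends to $0$ in $\mathcal S$. Thus (4.3) holds.

Put $c_a^0(\tau)=\{\chi(\tau)-\chi_0(T+\tau)\}M_a(T+\tau)$ for $T+\tau\ge a$, and $c_a^0=0$ elsewhere. We have

$$M_a(T+\tau)=\frac{M(T+\tau)}{\varepsilon e^{-\tau}}\exp\Big\{\tau\Big(\frac Ta-1+\frac\tau{2a}\Big)\Big\}.$$

On $a-T\le\tau\le0$ this function and its derivatives are $O(e^{\tau/3})$. By (2.3), $c_a^0\to c\equiv e^\tau\chi$ in $\mathcal S$. With $d\equiv e^{-\tau}(1-\chi)$, integration by parts gives

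$$\tilde c(r)=\frac{\tilde v(r-i)}{1+ir},\qquad\tilde d(r)=\frac{\tilde v(r+i)}{1-ir}.\tag{4.4}$$

In particular the moments of $c$ of order less than $p$ vanish. Subtract from $c_a^0$ a combination of $p$ fixed real functions in $C_c^\infty$, with coefficients tending to $0$, so that the result $c_a$ also has these moments equal to zero.

Let $\Pi_1=\Pi_0+W[c_a]$. Then

$$m-H\Pi_1=\varepsilon W[d_a],\qquad d_a=(1-\chi)\frac{M(T+\tau)}\varepsilon+(c_a^0-c_a)e^{-T\tau/a-\tau^2/2a}\to d\ \text{ in }\mathcal S.\tag{4.5}$$

The function $\zeta=\tilde c/(r^km)$ tends to $0$ as $r\to0$ and as $r\to\infty$, and $\sup|\zeta|<2$. Use parts (iv), (ii) and (i) of Lemma 2.3 for small, intermediate and large $r$ respectively. Together with (4.3) they give

$$\Pi_1=m\{1+\operatorname{Re}(\zeta e^{i\varphi})+o(1)\}\quad\text{uniformly on }\mathbb R^p.\tag{4.6}$$

(b) *Positivity and the atom.* Fix $s>0$ with $\sup|\zeta|<2(1-3s)$. Choose $\zeta_1\in C_c^\infty(0,\infty)$ with $|\zeta_1|\le|\zeta|$ and $|\zeta-\zeta_1|\le s$. It vanishes on some interval $(0,r_0]$. Put $z=\zeta_1e^{i\varphi}/\{2(1-3s)\}$. Then $\sup|z|<1$ and

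$$1+2\operatorname{Re}\sum_{l\ge1}z^l\ge\frac{1-|z|}{1+|z|}.$$

Hence $1+2\operatorname{Re}\sum_{l=1}^nz^l\ge0$ for some $n$ independent of $a$. Define

$$\nu_1=2(1-3s)\,m\operatorname{Re}\sum_{l=2}^nz^l.$$

By (4.6), for large $a$,

$$\Pi_1+\nu_1\ge sm\ \text{ everywhere},\qquad\Pi_1+\nu_1\ge(1-2s)m\ \text{ for }r\le r_0.\tag{4.7}$$

Choose a smooth $\psi$ supported in $r<r_0$, with $0\le\psi\le(1-3s)m$ and $\psi(0)=1-3s$. With $U=(1+3s)T$, define the signed measure

$$\nu_2=\psi\cdot(Q_U-dx).$$

The $Q_U$-measures of unit balls are bounded uniformly in $U\ge1$. To see this, apply Lemma 1.2 to the translates of a nonnegative Schwartz function which has spectrum in the unit ball and is at least $1$ for $r\le1$. Thus $\nu_1$ and $\nu_2$ have bounded total variation and are supported in a fixed ball.

(c) *The added terms are nearly annihilated by $H$.* On $\|\xi\|\le(1+2s)T$, the functions $\hat\nu_1,\hat\nu_2$ and each of their derivatives are $O(a^{-N})$.

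For $\nu_1$ this follows by repeated integration by parts. The amplitudes are smooth and supported away from $0$, and the phases $\pm lTr-\xi'x$, $l\ge2$, have gradients of length at least $(1-2s)T$.

For $\nu_2$, a derivative of $\hat\nu_2$ has the form $\int\psi_1e^{-i\xi'x}(dQ_U-dx)$ with a fixed $\psi_1\in C_c^\infty$. Write $\psi_1$ as a Schwartz function with spectrum in the ball of radius $sT$, plus a remainder which is $O(a^{-N}(1+r)^{-p-1})$. The first term contributes zero by Lemma 1.2. The remainder contributes $O(a^{-N})$.

Let $\psi_0$ be smooth and radial, equal to $1$ for $\|\xi\|\le1+s$ and to $0$ for $\|\xi\|\ge1+2s$. Let $\nu_i^*$ be the function with transform $\psi_0(\xi/T)\hat\nu_i(\xi)$. Fourier inversion gives, for $i=1,2$,

$$|\nu_i^*|\le o(1)(1+r)^{-N},\qquad|H(\nu_i-\nu_i^*)|+\|\nabla H(\nu_i-\nu_i^*)\|\le o(\varepsilon)(1+r)^{-N}.\tag{4.8}$$

The first bound comes from the estimate just proved. For the second, the transform of $\nu_i-\nu_i^*$ has bounded derivatives and is supported in $\|\xi\|\ge(1+s)T$. The left side is therefore at most $a^C\varepsilon^{(1+s)^2}(1+r)^{-N}$.

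(d) *Proof of (i).* Put

$$\Pi=\Pi_1+(\nu_1-\nu_1^*)+(\nu_2-\nu_2^*).$$

By (4.7) and (4.8), $\Pi$ is a nonnegative measure for large $a$. Its mass at $0$ is $(1-3s)/(\kappa U^p)$.

Let $D=m-H\Pi$. By (4.5), (4.8) and Lemma 2.3 (i), $D=o(m)$ uniformly, and $\Pi$ satisfies the assumptions of Lemma 4.1. By Lemma 2.3 (i) and (iii), the right side of (4.1) equals

$$\int\frac{\|\nabla D-D\nabla\log m\|^2}{H\Pi}\,dx=\eta^2\Big\{\frac\omega2\int_0^\infty\frac{|\tilde d|^2}m\,dr+o(1)\Big\}.\tag{4.9}$$

By (4.4) and Lemma 2.2 (ii), this is at most $\omega L''\eta^2$ for large $a$. Keeping only the atom on the left side of (4.1), we obtain

$$\Delta(\delta,0)\le\frac{(1+3s)^p}{1-3s}\,a^{-1}\omega L''\kappa\,T^p\eta^2.$$

The prior does not depend on $\delta$. Part (i) follows from (2.2) on taking $L''$ close to $L$ and then $s$ small.

(e) *Proof of (ii).* Let $\theta_0=\mu/\sqrt a$. In $\Pi$, replace $\nu_2-\nu_2^*$ by its translate to $\theta_0$, multiplied by $c_0m(\theta_0)$. By (1.4), $c_0>0$ can be chosen independently of $\theta_0$ so that $c_0m(\theta_0)\psi(x-\theta_0)\le sm(x)/2$.

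Again by (1.4), the translated terms in (4.8) are $o(m)$ and contribute $o(\eta^2)$ to (4.9), uniformly in $\theta_0$. The first inequality of (4.7) shows that the new measure is nonnegative. Its mass at $\theta_0$ is at least a constant multiple of $m(\theta_0)T^{-p}$. Lemma 4.1 and (2.2) give (ii). ∎

Theorems 3.1 and 4.1 prove (1.3). They also limit the size of the correction itself.

**Corollary 4.1.** Fix $p\ge3$ and $b\ge p-2$. As $a\to\infty$, uniformly over the estimators $\delta$ dominating $\delta^{a,b}$,

$$E_0\|\delta-\delta^{a,b}\|^2\le\{4C_{p,b}+o(1)\}\,a^{p+2b-3}e^{-4a}.$$

*Proof.* The estimator $\delta'=(\delta+\delta^{a,b})/2$ satisfies

$$\Delta(\delta',\mu)=\tfrac12\Delta(\delta,\mu)+\tfrac14E_\mu\|\delta-\delta^{a,b}\|^2\ge0.$$

Apply Theorem 4.1 (i) to $\delta'$. ∎

**Example 4.1.** For $p=3$ and $b=1$, (1.3) reads $\Delta^*\sim C_{3,1}a^2e^{-4a}$ with $C_{3,1}\approx0.081$. For $p=4$ and $b=2$, it reads $\Delta^*\sim C_{4,2}a^5e^{-4a}$ with $C_{4,2}\approx1.06$.

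**Example 4.2.** Fix $p\ge3$ and $b\ge p-2$, and let $h$ and $d_1$ in (1.2) depend on $a$ in any way. If the second estimator in (1.2) dominates $\delta^{a,b}$, then $E_0\{h^2(S)S/(d_1+S)^4\}=O(a^{p+2b-3}e^{-4a})$ as $a\to\infty$. Its reduction of the risk at the origin obeys the same bound.

## 5. Comparison of the cases $b\ge p-2$ and $b<p-2$

The restriction on $b$ in (1.3) cannot be relaxed. The following argument is the usual one for the transient case of Brown [5].

**Theorem 5.1.** Fix $p\ge3$ and $0<b<p-2$. Then $\liminf_{a\to\infty}\Delta^*(a,b)\ge p-2$.

*Proof.* The function $h(r)=\int_r^\infty t^{1-p}m(t)^{-1}dt$ is finite, and $\operatorname{div}(m\nabla h)=0$ for $r>0$. Hence $g=\nabla\log h$ satisfies $Ag=\|g\|^2$. Since $1/m$ is increasing, $r\|g\|\le p-2$. Also $r\|g\|\to p-2$ as $r\to0$.

The derivatives of $g$ are $O(r^{-2})$, so the integration by parts in Lemma 1.1 remains valid for $p\ge3$. Thus $\delta=\delta^{a,b}+a^{-1/2}g(X)$ has

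$$\Delta(\delta,\mu)=E_\mu\Big\{\frac{\|X\|^2\|g(X)\|^2}S\Big\}>0.$$

By dominated convergence, $\Delta(\delta,0)\to(p-2)^2E_0(1/S)=p-2$. ∎

The sufficient conditions in [1] change character at $b=p-4$. When all estimators are allowed and $a\to\infty$, the change occurs at $b=p-2$. There the largest improvement at the origin falls from order one to order $a^{3p-7}e^{-4a}$.
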